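# Minimax Regret in Distributed Interval Optimization with Polynomial Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a network of $n$ agents whose true convex costs on $\mathbb R^p$ are known only to lie in convex interval-valued functions. We ask how well the network can approximate the decision of least worst-case regret. Pareto optimal solutions of the summed interval problem have no bounded approximation ratio. We construct a deterministic protocol with ratio $O(\sqrt{p\min\{n,p\}})$ and additive error $\varepsilon$ that transmits $\mathrm{poly}(n,p,\log(1/\varepsilon))$ bits. We also prove that ratio $o(\sqrt p)$ requires superpolynomial communication, even with two agents and randomization. Hence, for every fixed $n\ge2$, the best ratio under polynomial communication has order exactly $\sqrt p$. This order is unattainable with polynomially many zeroth-order queries.

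**Index Terms:** distributed interval optimization, minimax regret, communication complexity, approximation ratio, zeroth-order oracle.

## I. Introduction

In distributed optimization, agents minimize a sum of private costs by exchanging messages. When the costs are convex and known exactly, a solution of accuracy $\varepsilon$ can be found with a number of bits polynomial in the dimension and in $\log(1/\varepsilon)$ [1].

Often an agent knows only lower and upper bounds on its cost. Wang, Zeng, Zhao and Hong [2] model this by convex interval-valued functions $G_i=[L_i,R_i]$. They seek a Pareto optimal solution of $\sum_iG_i$ through scalarization and a zeroth-order algorithm. Pareto optimality compares the endpoints of the summed interval. It does not measure how much a decision loses under the true costs.

The usual measure of this loss is worst-case regret. Minimizing it is NP-hard already for linear programs with interval costs [3]. For linear interval costs, the midpoint scenario gives ratio $2$ [4]. The argument extends to other uncertainty sets through their symmetry [5], and gives ratio $p+1$ for a general convex set of cost vectors in $\mathbb R^p$. See [6], [7] for further approximation and hardness results. These works concern linear costs and a single decision maker. To our knowledge, neither sums of nonlinear convex intervals nor the communication needed to minimize regret has been studied in this literature.

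We therefore ask how close the network of [2] can come to minimax regret when communication is polynomially bounded. Our contributions are as follows.

(a) We give a deterministic protocol with ratio $O(\sqrt{p\min\{n,p\}})$ for arbitrary Lipschitz convex intervals. For fixed $n$, this is the square root of the ratio given by the symmetry argument.

(b) We prove a matching lower bound $\Omega(\sqrt p)$ for polynomial communication. For fixed $n$ and larger budgets, the upper and lower bounds differ by a factor $O(\sqrt{\ln p})$.

(c) We show that ratio $O(\sqrt p)$ requires $\exp(\Omega(\sqrt p))$ evaluations of the intervals. Thus superpolynomial local work, which our protocol uses, cannot be avoided.

The protocol repeatedly shrinks a public list of hypotheses by announcing halfspaces. This device is familiar from distributed learning and convex set disjointness [8]. We combine it with a classical rank inequality [9]. When no agent has a useful halfspace to announce, this fact itself rules out half of the list.

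Section II collects preliminaries, and Section III states the problem and the protocol. Section IV proves the bounds. Section V gives an example, and Section VI concludes.

## II. Mathematical Preliminaries

Let $\mathbb B$ be the closed Euclidean unit ball of $\mathbb R^p$. Volumes and centroids of convex sets are taken in their affine hulls.

### A. Convex analysis

We use three classical facts [10], [11].

- *Helly's theorem.* Finitely many convex sets in $\mathbb R^D$ have a common point if every $D+1$ or fewer of them do.
- *Grünbaum's inequality.* A hyperplane through the centroid of a convex body leaves at most a fraction $1-1/\mathrm e$ of its volume on either side.
- *The Minkowski–Radon inequality.* If $v$ is the centroid of a compact convex set $S\subset\mathbb R^p$, then $v-(a-v)/p\in S$ for every $a\in S$.

The first lemma is the standard analysis of the center-of-gravity method.

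**Lemma 1.** Let $X_1=X\subset\mathbb B$ be nonempty, compact and convex. Let $z_k$ be the centroid of $X_k$, and put $X_{k+1}=\{x\in X_k:\langle d_k,x-z_k\rangle\le0\}$ for arbitrary vectors $d_k$. Let $\eta\in(0,1)$ and $K=\lceil3p\ln(1/\eta)\rceil$. For every $x\in X$, some $k\le K$ satisfies
$$\langle d_k,z_k-x\rangle\le2\eta\|d_k\|.$$

*Proof.* If some $d_k$ is orthogonal to $X-X$, take that $k$. Otherwise Grünbaum's inequality gives $\operatorname{vol}X_{K+1}<\eta^p\operatorname{vol}X$. Hence some $x'\in x+\eta(X-x)$ is removed at a step $k\le K$. Then $\langle d_k,z_k-x'\rangle<0$ and $\|x'-x\|\le2\eta$. ∎

The next lemma adapts the Helly proof of the centerpoint theorem.

**Lemma 2.** Let $T$ be a nonempty finite multiset in $\mathbb R^D$, and let $\alpha\in(0,1)$. There is a point $c$, called a *center* of $T$, such that every $U\subset T$ with $|T\setminus U|\le\alpha|T|/(D+1)$ has the following properties.

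(a) $c\in\operatorname{conv}U$.

(b) If $F$ is affine and $0\le F\le H$ on $U$, then $|T|^{-1}\sum_{u\in U}F(u)\le F(c)+\alpha H$.

*Proof.* Let $Z(U)$ be the set of convex combinations of $U$ whose weights are at most $1/((1-\alpha)|T|)$. Any $D+1$ of the sets $U$ share at least $(1-\alpha)|T|$ elements. The mean of these elements lies in all the corresponding sets $Z(U)$. Helly's theorem gives a point $c$ in every $Z(U)$, which proves (a).

Write $c=\sum_{u\in U}\pi_uu$ with such weights, and put $\pi_u=0$ outside $U$. Since $\pi_u-1/|T|\le\alpha\pi_u$,
$$\sum_{u\in T}(1/|T|-\pi_u)_+=\sum_{u\in T}(\pi_u-1/|T|)_+\le\alpha.$$
This implies (b). ∎

### B. Rank and communication

**Lemma 3.** There is an absolute constant $c_0>0$ for which the following hold.

(a) Every real square matrix $A$ satisfies $(\operatorname{tr}A)^2\le\operatorname{rank}(A)\sum_{j,k}A_{jk}^2$.

(b) [9] Suppose an $m\times m$ real matrix has unit diagonal and off-diagonal entries of absolute value at most $1/\tau$, where $4<\tau\le\sqrt m$. Then its rank is at least $c_0\tau^2\ln m/\ln\tau$.

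(c) [12] Suppose two parties hold sets $A_1,A_2\subset\{1,\dots,N\}$ with $|A_1\cap A_2|\le1$. Deciding whether the sets intersect, with error probability at most $1/3$, requires $c_0N$ bits.

Part (a) follows from the Cauchy–Schwarz inequality for the singular values.

### C. Interval-valued functions

Let $G=[L,R]$, where $L\le R$ are convex and $1$-Lipschitz on $\mathbb R^p$. A *selection* of $G$ is a convex function $g$ with $L\le g\le R$ on $\mathbb R^p$. Every selection is $1$-Lipschitz, because its affine minorants lie below $R$. Define
$$\varphi(x,y)=\sup\{g(x)-g(y):g\text{ is a selection of }G\}.$$
This function is convex and $1$-Lipschitz in $x$. Also $\varphi(y,y)=0$ and $\varphi(x,y)\ge-\varphi(y,x)$.

For a fixed point $z$, put
$$
\begin{aligned}
&E=\varphi(\cdot,z),\qquad S=\partial E(z)\subset\mathbb B,\qquad w=R(z)-L(z),\\
&\sigma(y)=E(y)+\max_{a\in S}\langle a,z-y\rangle.
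\end{aligned}\tag{1}
$$

**Lemma 4.** For every $y\in\mathbb R^p$ the following hold.

(a) $\varphi(z,y)\le\max_{a\in S}\langle a,z-y\rangle$.

(b) $\varphi(z,y)\le\min\{w,\sigma(y)\}+L(z)-L(y)$.

(c) If $a\in S$ and $f\ge E(y)$, then $\varphi(z,y)\ge\frac12\min\{w,\langle a,z-y\rangle+f\}-f$.

*Proof.* Every selection satisfies $g-g(z)\le E$, so $\partial g(z)\subset S$. This gives (a).

Since $E(y)\ge L(y)-L(z)$, part (a) gives $\varphi(z,y)\le\sigma(y)+L(z)-L(y)$. Also $\varphi(z,y)\le R(z)-L(y)=w+L(z)-L(y)$. This proves (b).

For (c), let $\ell(x)=L(z)+\langle a,x-z\rangle$. Then $\ell\le L(z)+E\le R$. Thus $g=\max\{L,(R+\ell)/2\}$ is a selection, and $g(z)=L(z)+w/2$. Both $L(y)-L(z)$ and $R(y)-R(z)$ are at most $f$. Therefore
$$g(z)-g(y)\ge\min\left\{\frac w2-f,\ \frac{\langle a,z-y\rangle-f}{2}\right\},$$
which is the stated bound. ∎

## III. Formulation and Algorithm

**Assumption 1.** The set $X\subset\mathbb B$ is nonempty, compact, convex and known to all agents. Agent $i$ privately knows $G_i=[L_i,R_i]$, where $L_i\le R_i$ are convex and $1$-Lipschitz on $\mathbb R^p$.

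Other diameters and Lipschitz constants reduce to this case by scaling. The true costs are unknown selections $g_i$ of $G_i$. With $\Phi=\sum_i\varphi_i$, the worst-case regret of $x\in X$ is
$$\operatorname{Reg}(x)=\sup_{g_1,\dots,g_n}\Big[\sum_ig_i(x)-\min_{y\in X}\sum_ig_i(y)\Big]=\max_{y\in X}\Phi(x,y).$$
Let $x^*$ minimize $\operatorname{Reg}$ on $X$, and write $\operatorname{Reg}^*=\operatorname{Reg}(x^*)\in[0,2n]$. For $x,y\in X$, the definitions give
$$\Phi(x,y)\le\operatorname{Reg}(x)\le\Phi(x,y)+\operatorname{Reg}(y).\tag{2}$$

In a protocol, the agents broadcast bits, and agent 1 finally names a point $\hat x\in X$. Local computation is unrestricted. On the time-varying networks of [2], broadcasts can be simulated by flooding, with overhead polynomial in $n$ and the connectivity period.

**Definition 1.** A protocol has *ratio* $C\ge1$ and *tolerance* $\varepsilon$ if, on every instance, $\operatorname{Reg}(\hat x)\le C\operatorname{Reg}^*+\varepsilon$ with probability at least $2/3$.

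Fix $\varepsilon\in(0,1)$ and set
$$\Lambda=50\sqrt{n(p+1)}+10n+2,\qquad r_0=\frac{\varepsilon}{3\Lambda},\qquad\eta=\frac{r_0}{8n},$$
$$m=2(p+n+1),\qquad\gamma=\frac1{16nm^2},\qquad\delta=\frac{\gamma}{nm}.$$
Fix public $\eta$-nets $X_\eta\subset X$ and $\mathbb B_\eta\subset\mathbb B$, each with at most $(3/\eta)^p$ points. Let $\tilde\Phi$ be the sum of the $\varphi_i$ after each is rounded down to $\eta\mathbb Z$. Then $\Phi-n\eta\le\tilde\Phi\le\Phi$. All choices below are made by fixed rules, and the lowest-numbered eligible agent speaks.

The main subroutine receives a public point $z\in X$ and a level $r\ge r_0$. It looks for a *witness*, that is, a point $y\in X$ with $\Phi(z,y)\ge2r$. Define $E_i,S_i,w_i,\sigma_i$ by (1), and put
$$\kappa=10r,\qquad t=5\kappa\sqrt{n(p+1)},\qquad I=\{i:w_i\ge\kappa\}.$$

A *hypothesis* is a triple
$$h=(x,e,a)\in X_\eta\times(\eta\mathbb Z\cap[-3,3])^n\times\mathbb B_\eta^n.$$
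It is a guess at $x^*$, at the values $E_i(x^*)$, and at the slopes attaining $\sigma_i(x^*)$. For $b,y\in\mathbb R^p$, $f\in\mathbb R^n$ and a second hypothesis $h'=(x',e',a')$, define
$$M_i(b;y,f)=\langle b,z-y\rangle+f_i,\qquad M(h,h')=\sum_{i\in I}M_i(a_i;x',e').$$
Every matrix of the form $[M(h_j,h_k)]$ has rank at most $p+1$.

The agents maintain a public set $V$ of hypotheses and use the following notions.

- A *cut* of agent $i$ is a function $\chi(x)=\langle b,x\rangle+\beta$ with $b\in\mathbb B_\eta$, $\beta\in\eta\mathbb Z\cap[-4,4]$ and $\chi\le E_i+5\eta$ on $X$. It *excludes* $(x,e,a)$ if $\chi(x)>e_i$.
- A vector $b\in\mathbb B_\eta$ is *admissible* for agent $i$ if $\operatorname{dist}(b,S_i)\le\eta$.
- The *center* $(y,f)$ of $T\subset V$ is obtained by applying Lemma 2 to the pairs $(x,e)$, with multiplicity. Here $D=p+n$ and $\alpha=1/(2n)$, so the lemma allows a fraction $1/(nm)$ of $T$ to be omitted.
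- A hypothesis $h\in V$ is *light* if some $U\subset V$ with $|V\setminus U|\le2n\gamma|V|$ satisfies
$$0\le M(h,h')\le n\kappa\quad(h'\in U),\qquad\sum_{h'\in U}M(h,h')\le2\kappa|V|.\tag{3}$$

Centers and lightness depend only on public data.

**Algorithm 1: Search$(z,r)$.** Each agent announces whether it belongs to $I$. Initialize
$$V=\Big\{h:\sum_ie_i\le2r,\ M(h,h)\ge t\Big\}.$$
While $V\ne\emptyset$, perform the following round.

1. If an agent has a cut excluding more than $\delta|V|$ members of $V$, it broadcasts the cut. Delete those members and start a new round.
2. If an agent $i\in I$ has an admissible $b$ for which $T=\{h'\in V:M_i(b;x',e')>\kappa\}$ has at least $\gamma|V|$ members, it broadcasts $b$. Return $y$, where $(y,f)$ is the center of $T$.
3. Let $(y,f)$ be the center of $V$. The agents broadcast the summands of $\tilde\Phi(z,y)$. If $\tilde\Phi(z,y)\ge2r$, return $y$.
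4. Delete, simultaneously, all hypotheses that are not light.

If $V$ is empty, return "none".

**Algorithm 2: Distributed regret minimization.**

1. For each level $r=2^jr_0$ with $0\le j\le\lceil\log_2(2n/r_0)\rceil$, run the $K$ steps of Lemma 1, starting from $X$. At $z_k$, agent $i$ chooses a vector $v_i$ as follows.
   - If $n\le p$, the agents run Search$(z_k,r)$. If it returns $y$, take $v_i\in\partial[\varphi_i(\cdot,y)](z_k)$. Otherwise take $v_i\in\partial L_i(z_k)$.
   - If $n>p$, take the centroid of the set $S_i$ formed at $z_k$.

   Agent $i$ broadcasts a point of $\mathbb B_\eta$ within distance $\eta$ of $v_i$. The sum of these points is $d_k$.
2. Let $Z$ consist of all points $z_k$ from all levels. Broadcast the summands of $\tilde\Phi$ on $Z\times Z$. Output a point $\hat x\in Z$ minimizing $\max_{z\in Z}\tilde\Phi(\hat x,z)$.

## IV. Main Results

### A. Approximation ratio

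**Theorem 1.** Under Assumption 1, Algorithm 2 transmits
$$O\big(n^3p^2(n+p)^4\ln^5(2np/\varepsilon)\big)$$
bits, and its output always satisfies
$$\operatorname{Reg}(\hat x)\le332\sqrt{p\min\{n,p\}}\,\operatorname{Reg}^*+\varepsilon.$$

The proof uses three lemmas, proved in the appendices. The first describes what follows when no agent announces a cut. The second shows that Step 4 makes progress. The third is the guarantee for Algorithm 1. Write $\omega=\ln(1/\eta)$.

**Lemma 5.** Suppose no cut is announced in Step 1 of a round.

(a) If $b$ is admissible for agent $i$, then $M_i(b;x',e')\ge0$ for all but at most $\delta|V|$ hypotheses $h'\in V$.

(b) Let $T\subset V$ have at least $\gamma|V|$ members and center $(y,f)$. Let $J\subset I$, and let $b_i$ be admissible for each $i\in J$. Then $y\in X$ and
$$\Phi(z,y)\ge\frac12\sum_{i\in J}\min\{\kappa,M_i(b_i;y,f)\}-2r.$$

**Lemma 6.** At most half of the hypotheses in $V$ are light.

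**Lemma 7.** Search$(z,r)$ transmits $O(n^3m^4p\,\omega^2)$ bits, and any point it returns is a witness. If it returns "none" and $r\ge\operatorname{Reg}^*$, then $\sum_{i\in I}\sigma_i(x^*)<t$.

*Proof of Theorem 1.* There are $O(\omega)$ levels and $O(p\omega)$ steps per level. By Lemma 7, Step 1 of Algorithm 2 uses $O(n^3m^4p^2\omega^4)$ bits. Step 2 uses $O(np^2\omega^5)$ bits. This proves the communication bound.

For every $z\in Z$, the selection rule gives
$$\Phi(\hat x,z)\le\max_{z'\in Z}\tilde\Phi(z,z')+n\eta\le\operatorname{Reg}(z)+n\eta.$$
Hence, by (2),
$$\operatorname{Reg}(\hat x)\le2\operatorname{Reg}(z)+n\eta.\tag{4}$$
It remains to find one good point of $Z$.

Let $r$ be the least level with $r\ge\operatorname{Reg}^*$, so that $r\le2\operatorname{Reg}^*+r_0$. Apply Lemma 1 to $x^*$ at this level. Since $\|d_k\|\le n$ and $\|d_k-\sum_iv_i\|\le n\eta$, some $z=z_k$ satisfies
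$$\sum_i\langle v_i,z-x^*\rangle\le4n\eta=r_0/2.\tag{5}$$

Suppose first that $n\le p$. If Search$(z,r)$ had returned $y$, convexity would give
$$\sum_i\langle v_i,z-x^*\rangle\ge\Phi(z,y)-\Phi(x^*,y)\ge2r-\operatorname{Reg}^*\ge r,$$
contrary to (5). So it returned "none". The $v_i$ are then subgradients of the $L_i$, and (5) gives $\sum_i[L_i(z)-L_i(x^*)]\le r/2$.

Apply Lemma 4(b), bounding the minimum by $\sigma_i(x^*)$ for $i\in I$ and by $w_i<\kappa$ otherwise. With (2) and Lemma 7, this yields
$$\operatorname{Reg}(z)\le t+n\kappa+r/2+r\le\Lambda r.$$
By (4), $\operatorname{Reg}(\hat x)\le4\Lambda\operatorname{Reg}^*+\varepsilon$. Finally, $n\le p$ implies $\Lambda\le83\sqrt{np}$.

Suppose now that $n>p$. By the Minkowski–Radon inequality, each $a\in S_i$ equals $(p+1)v_i-pa'$ for some $a'\in S_i$. Thus
$$\langle a,z-x^*\rangle\le(p+1)\langle v_i,z-x^*\rangle+pE_i(x^*).$$
Lemma 4(a), (2) and (5) give $\operatorname{Reg}(z)\le(p+1)(\operatorname{Reg}^*+r_0/2)$. Since $p+1\le\Lambda$ in this case, (4) gives $\operatorname{Reg}(\hat x)\le2(p+1)\operatorname{Reg}^*+\varepsilon$. ∎

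### B. Lower bounds

Both lower bounds use $X=\mathbb B$ and the following instances. For nonempty compact convex sets $P,Y\subset\mathbb B$, let
$$R_1(x)=\max_{a\in P}\langle a,x\rangle,\qquad L_1=R_1-2,\qquad L_2=R_2=\operatorname{dist}(\cdot,Y).\tag{6}$$
Any further agents have the interval $[0,0]$.

**Lemma 8.** Let $u$ be a unit vector with $-u\in P$ and $u\in Y$. Then instance (6) satisfies
$$\operatorname{Reg}(x)\ge1-\langle u,x\rangle\quad(x\in\mathbb B),\qquad\operatorname{Reg}^*\le\max_{a\in P,\,y\in Y}\langle a,u-y\rangle.$$

*Proof.* The selection $\max\{L_1,-\langle u,\cdot\rangle\}$ equals $-\langle u,\cdot\rangle$ on $\mathbb B$. Comparing $x$ with $u$ proves the first inequality.

Every selection $g_1$ is $1$-Lipschitz, so projecting a point onto $Y$ does not increase the total cost. It therefore suffices to compare $u$ with points $y\in Y$. For $s\ge1$, convexity gives
$$g_1(u)-g_1(y)\le\frac{R_1(y+s(u-y))-L_1(y)}s.$$
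The right side tends to $R_1(u-y)$ as $s\to\infty$. This proves the second inequality. ∎

**Theorem 2.** Let $n\ge2$, $X=\mathbb B$ and $Q\ge p\ge4$. A randomized protocol with ratio $C$ and tolerance $1/16$ that transmits at most $Q$ bits satisfies
$$C\ge c\,\max\left\{\sqrt{\frac p{\ln Q}},\ \frac{\sqrt p\,\ln p}{\ln Q}\right\},$$
where $c>0$ is absolute. In particular, $Q\le p^s$ implies $C\ge c\sqrt p/s$.

*Proof.* Put $\theta=1/(32C)$. Let $u_1,\dots,u_N$ be unit vectors with $|\langle u_j,u_k\rangle|\le\theta$ for $j\ne k$. Given sets $A_1,A_2$ as in Lemma 3(c), the two parties simulate the protocol on instance (6) with
$$P=\operatorname{conv}(\{0\}\cup\{-u_k:k\in A_1\}),\qquad Y=\operatorname{conv}(\{0\}\cup\{u_k:k\in A_2\}).$$

Suppose $A_1\cap A_2=\{j\}$, and let $y\in Y$. Then $\langle u_j,y-u_j\rangle\le0$, and $\langle u_k,y-u_j\rangle\le2\theta$ for $k\in A_1\setminus\{j\}$. Lemma 8 gives $\operatorname{Reg}^*\le2\theta$. With probability at least $2/3$, we therefore have $\operatorname{Reg}(\hat x)\le1/8$, and hence $\langle u_j,\hat x\rangle\ge7/8$. In that event, every $k\ne j$ satisfies
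$$\langle u_k,\hat x\rangle\le\|u_j+u_k\|-7/8<7/8.$$

The first party now sends an index maximizing $\langle u_k,\hat x\rangle$, and each party reports whether its set contains that index. This decides intersection with error at most $1/3$. Thus $Q+\log_2N+3\ge c_0N$, which implies
$$\ln(N+1)=O(\ln Q).\tag{7}$$

We use two standard families of vectors. For independent uniform vectors in $\{\pm p^{-1/2}\}^p$, Hoeffding's inequality gives $\Pr(|\langle u_j,u_k\rangle|>\theta)\le2\exp(-p\theta^2/2)$. A union bound gives a family with $N=\lfloor\exp(p\theta^2/4)\rfloor$. Then (7) yields the first bound on $C$.

For the second, choose a prime $q\in[\sqrt p/2,\sqrt p]$. Take the normalized indicator vectors of the graphs of all polynomials over $\mathbb F_q$ of degree at most $\lfloor\theta q\rfloor$. These vectors lie in $\mathbb R^{q^2}\subset\mathbb R^p$. Distinct graphs share at most $\theta q$ points, and $N\ge q^{\theta q}$. Now (7) gives $\theta\sqrt p\ln p=O(\ln Q)$, as required. ∎

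**Remark 1.** For fixed $n$, the first bound is nearly attained at larger budgets. Take any $m\ge2(p+n+1)$ in Algorithm 1. Replace $t$ by $n\kappa\tau$ and $\Lambda$ by $10n(\tau+1)+2$, where
$$\tau=c_1\big(1+\sqrt{p\ln(2p)/\ln m}\big).$$
If Lemma 6 failed, the sample in its proof would give, after row scaling, an $m\times m$ matrix of rank at most $p+1$, with unit diagonal and other entries in $[0,1/\tau]$. For a large absolute constant $c_1$, this contradicts Lemma 3(b) if $\tau\le\sqrt m$, and Lemma 3(a) otherwise. The other proofs are unchanged. For fixed $n$ and $\varepsilon$, large $p$ and $Q\ge p^7$, the choice $m=\lceil Q^{1/6}\rceil$ gives ratio $O(1+\sqrt{p\ln p/\ln Q})$ with at most $Q$ bits.

We next consider agents that access their intervals through a zeroth-order oracle, as in [2]. The proof hides a random direction, in the manner of oracle lower bounds for radii of convex bodies [13].

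**Theorem 3.** Let $n\ge2$ and $X=\mathbb B$. Suppose a randomized algorithm learns about the instance only through at most $Q$ evaluations $G_i(x)$. If it has ratio $C$ and tolerance $1/16$, then, regardless of its communication,
$$C\ge\frac{p}{10\ln(4Q+4)}.$$

*Proof.* Put $\theta=\sqrt{2\ln(4Q+4)/p}$. If $\theta>1/2$, the claim follows from $C\ge1$. Otherwise, draw $u$ uniformly from the unit sphere and use (6) with
$$P=\operatorname{conv}\big(\{a\in\theta\mathbb B:\langle a,u\rangle\le\theta^2\}\cup\{-u\}\big),\qquad Y=\operatorname{conv}(\theta\mathbb B\cup\{u\}).$$
Checking the generators of $P$ and $Y$ in Lemma 8 gives $\operatorname{Reg}^*\le2\theta^2$.

Whenever $|\langle u,x\rangle|\le\theta\|x\|$, we have
$$R_1(x)=\theta\|x\|,\qquad\operatorname{dist}(x,Y)=(\|x\|-\theta)_+.$$
Run the algorithm using these two formulas as answers. Its queries and output are then independent of $u$. By the spherical cap bound [14], each of these at most $Q+1$ points violates $|\langle u,x\rangle|\le\theta\|x\|$ with probability at most $2\exp(-p\theta^2/2)=1/(2Q+2)$.

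With probability at least $1/2$, the true run therefore coincides with this one and has $\operatorname{Reg}(\hat x)\ge1-\theta\ge1/2$. By averaging, the same probability bound holds for some fixed $u$. Hence $2C\theta^2+1/16\ge1/2$, which implies the claim. ∎

## V. Example

We show that the summed interval does not determine a good decision. Let $p=1$, $n=2$ and $X=[0,1]$. Put $\psi_1(x)=(-x)_+$ and $\psi_2(x)=(x-1)_+$.

First take $G_1=[\psi_1,\psi_1+1]$ and $G_2=[\psi_2,\psi_2]$. Every selection of $G_1$ has slopes in $[-1,0]$. The selections $(1-x)_+$ and $\psi_1$ attain the two extreme slopes throughout $X$. Hence $\operatorname{Reg}(x)=1-x$.

Now take $G_1=[\psi_1,\psi_1]$ and $G_2=[\psi_2,\psi_2+1]$. By symmetry, $\operatorname{Reg}(x)=x$. The two instances have the same sum $G_1+G_2$, and both have $\operatorname{Reg}^*=0$. Any point chosen from the sum alone has regret at least $1/2$ on one of them.

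Finally, replace $\psi_2$ in the first instance by $\max\{\beta x,x-1\}$, where $0<\beta<1/2$. On $X$, the summed interval is $[\beta x,\beta x+1]$, and
$$\operatorname{Reg}(x)=\max\{(1-\beta)(1-x),\beta x\},\qquad\operatorname{Reg}^*=\beta(1-\beta).$$
The only Pareto optimal solution is $0$, and every scalarization in [2] selects it. It has the largest regret in $X$, and its ratio $1/\beta$ is unbounded.

## VI. Conclusion

For every fixed number $n\ge2$ of agents, minimax regret over convex interval costs can be approximated within $O(\sqrt p)$ using polynomial communication, and no smaller order is possible. Neither Pareto optimality nor polynomially many zeroth-order queries can provide this guarantee. When $n$ grows with $p$, the best ratio lies between $\Omega(\sqrt p)$ and $O(\sqrt{p\min\{n,p\}})$, and its exact order remains open.

## Appendix A: Proof of Lemma 5

Let $\ell$ be a supporting affine function of $E_i$ at a point of $X$. Its slope lies in $\mathbb B$, and $|\ell(0)|\le3$. Approximate the slope within $\eta$ by a point of $\mathbb B_\eta$, and choose $\beta\in\eta\mathbb Z\cap[\ell(0)+3\eta,\ell(0)+4\eta]$. The resulting function $\chi$ satisfies $\ell+2\eta\le\chi\le\ell+5\eta$ on $X$, so it is a cut. Since no cut was announced,
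$$e_i'\ge\ell(x')+2\eta\quad\text{for all but at most }\delta|V|\text{ hypotheses }h'\in V.\tag{8}$$

(a) Choose $a\in S_i$ with $\|a-b\|\le\eta$. Apply (8) to $\ell(x)=\langle a,x-z\rangle$, and use $\|z-x'\|\le2$.

(b) By Lemma 2(a), $y\in X$ and $\sum_if_i\le2r$. For any agent $i$, apply (8) to a supporting function of $E_i$ at $y$. The exceptional hypotheses form at most a fraction $\delta/\gamma=1/(nm)$ of $T$. The center is a convex combination of the remaining pairs $(x',e')$. Hence
$$f_i\ge E_i(y)+2\eta.$$

For $i\notin J$, this gives $\varphi_i(z,y)\ge-E_i(y)\ge-f_i$. For $i\in J$, apply Lemma 4(c) with the value $f_i-2\eta$ and a slope in $S_i$ within $\eta$ of $b_i$. Since $w_i\ge\kappa$,
$$
\begin{aligned}
\varphi_i(z,y)&\ge\tfrac12\min\{w_i,M_i(b_i;y,f)-4\eta\}-f_i+2\eta\\
&\ge\tfrac12\min\{\kappa,M_i(b_i;y,f)\}-f_i.
\end{aligned}
$$
Summing over all agents proves (b). ∎

## Appendix B: Proof of Lemma 6

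Suppose more than half of $V$ is light. For each light $h$, fix a set $U(h)$ as in (3). Draw $h_1,\dots,h_m$ independently and uniformly from the light hypotheses. For $j\ne k$,
$$\Pr\big(h_k\notin U(h_j)\big)\le4n\gamma,\qquad\mathbb E\big[M(h_j,h_k)^2\mathbf 1_{\{h_k\in U(h_j)\}}\big]\le4n\kappa^2.$$
Since $4n\gamma m^2=1/4$, a union bound and Markov's inequality give a sample with
$$0\le M(h_j,h_k)\le n\kappa\quad(j\ne k),\qquad\sum_{j\ne k}M(h_j,h_k)^2\le8n\kappa^2m^2.$$

The matrix $[M(h_j,h_k)]$ has rank at most $p+1$ and diagonal entries at least $t$. Multiply each row by a factor in $(0,1]$ so that its diagonal entry becomes $t$. Lemma 3(a) gives
$$m^2t^2\le(p+1)(mt^2+8n\kappa^2m^2).$$
Since $m\ge2(p+1)$, it follows that $t^2\le16n(p+1)\kappa^2$. This contradicts $t=5\kappa\sqrt{n(p+1)}$. ∎

## Appendix C: Proof of Lemma 7

The logarithm of the number of hypotheses is $O(np\omega)$. By Lemma 6, each round that does not return a point deletes at least a fraction $\delta$ of $V$. Since $1/\delta=16n^2m^3$, there are $O(n^3m^3p\omega)$ rounds. Each uses $O(m\omega)$ bits.

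A point returned in Step 3 is a witness because $\tilde\Phi\le\Phi$. In Step 2, the center satisfies $M_i(b;y,f)>\kappa$. Lemma 5(b) with $J=\{i\}$ then gives $\Phi(z,y)\ge\kappa/2-2r\ge2r$.

Now suppose that $r\ge\operatorname{Reg}^*$ and $\sum_{i\in I}\sigma_i(x^*)\ge t$. We construct a hypothesis that is never deleted, so that the answer cannot be "none".

Let $a_i^*\in S_i$ maximize $\langle a,z-x^*\rangle$. Choose $x\in X_\eta$ within $\eta$ of $x^*$, and $a_i\in\mathbb B_\eta$ within $\eta$ of $a_i^*$. Choose
$$e_i\in\eta\mathbb Z\cap[E_i(x)+5\eta,E_i(x)+6\eta].$$
Then $|e_i|\le3$, so $h=(x,e,a)$ is a hypothesis. Moreover,
$$\sum_ie_i\le\Phi(x^*,z)+7n\eta\le2r$$
and
$$M_i(a_i;x,e)\ge\langle a_i^*,z-x^*\rangle-3\eta+E_i(x^*)+4\eta\ge\sigma_i(x^*).$$
Thus $h$ belongs to the initial set $V$. No cut excludes it, because $e_i\ge E_i(x)+5\eta$.

It remains to show that $h$ is light whenever Step 4 is reached. Put
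$$U=\{h'\in V:0\le M_i(a_i;x',e')\le\kappa\text{ for all }i\in I\}.$$
Each $a_i$ is admissible, and Step 2 did not return. Together with Lemma 5(a), this gives
$$|V\setminus U|\le n(\delta+\gamma)|V|\le2n\gamma|V|\le|V|/(nm).$$

Let $(y,f)$ be the center of $V$. By Lemma 2(a), $M_i(a_i;y,f)\le\kappa$ for all $i\in I$. Since Step 3 did not return, $\Phi(z,y)\le2r+n\eta\le3r$. Lemma 5(b), with $T=V$ and $J=I$, now gives
$$\sum_{i\in I}M_i(a_i;y,f)\le10r=\kappa.$$
Finally, $0\le M(h,\cdot)\le n\kappa$ on $U$, so Lemma 2(b) yields
$$\frac1{|V|}\sum_{h'\in U}M(h,h')\le\kappa+\alpha n\kappa\le2\kappa.$$
Thus $h$ is light. ∎
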